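# Learning Homology from Noisy Data by Majority Vote

Claude

*Autonomous unpublished manuscript*

**Abstract**

Niyogi, Smale and Weinberger showed that the homology of a submanifold of $\mathbb{R}^D$ can be learned from samples with Gaussian noise in the normal directions, and that in high codimension the number of samples does not depend on $D$. We give a short proof. A batch of points just large enough to cover the manifold usually has no outliers. Two explicit maps show that such a batch determines the homology, and a majority vote over batches gives any desired confidence. The argument needs no cleaning of the data, no retraction of a union of balls and no nerve theorem, and it improves the sample bound. The original theorem also asserts recovery in low codimension, which its proof does not reach. We prove that assertion separately.

## 1 Introduction

Data in a high dimensional space often lie near a manifold of small dimension. The homology of this manifold counts the clusters in the data and describes their shapes. Gaussian noise makes it hard to estimate, because a large sample contains points far from the manifold, and these create and destroy homology classes.

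Consider noisy samples from a circle. A few points do not outline it, and a very large number fill in its hole. If the noise is small, there is a range of sample sizes in between for which the circle is plainly visible. This suggests two questions.

1. Can one work in this intermediate range instead of removing outliers?
2. How little geometry is needed to read the homology from such a sample?

Niyogi, Smale and Weinberger ([15]; henceforth NSW) take a large sample and delete the points with few neighbors. They then use a volume estimate and a deformation retraction from [14], followed by the nerve theorem. Later treatments of other noise models keep this plan [4, 12]. The retraction now has a short and sharp proof [3]. It can also be replaced by theorems on Vietoris–Rips complexes, which use the persistent nerve lemma [7] or centers and subdivisions [13]. These improvements leave the cleaning step in place.

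We show that cleaning is unnecessary throughout the range that NSW analyze, and that the triangle inequality and two straight-line homotopies suffice for the topology. Section 4 replaces their whole proof, including what it imports from [14]. Section 5 is needed only for the codimensions that their proof leaves out.

## 2 Problem Formulation and Results

### 2.1 The Model of Data and Noise

Let $\mathcal M\subset\mathbb R^D$ be a compact smooth submanifold without boundary, of dimension $d$ and codimension $k=D-d\ge1$. Write $T_x$ and $N_x$ for its tangent and normal spaces. Suppose that the open normal bundle of radius $\tau$ is embedded in $\mathbb R^D$.

The nearest point projection $\pi$ is then defined and continuous at all points at distance less than $\tau$ from $\mathcal M$. For a unit vector $u\in N_x$, the open ball of radius $\tau$ about $x+\tau u$ misses $\mathcal M$. Equivalently (compare [9]),

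$$|u\cdot(x'-x)|\le \frac{|x'-x|^2}{2\tau}\qquad\text{for all }x'\in\mathcal M. \tag{1}$$

A data point is $X=Z+Y$. The point $Z\in\mathcal M$ has a density $P$ with $0<a\le P\le b$. Given $Z$, the noise $Y$ is a centered Gaussian vector in $N_Z$ with covariance $\sigma^2I$. This is the *strong variance condition* of NSW. When $d=0$ it describes a mixture of spherical Gaussians whose means are at least $2\tau$ apart.

We write $\mu$ for the law of $X$ and $\omega_d$ for the volume of the unit $d$-ball, and we put

$$r=\frac{\tau}{50},\qquad v=a\,\omega_d\Big(\frac{\tau}{51}\Big)^d .$$

Homology has integer coefficients.

### 2.2 Main Theorem

**Theorem 2.1 (Main Theorem)** *Assume the strong variance condition and*

$$\sqrt{8(D-d)}\,\sigma\le \tau/50. \tag{2}$$

*For $0<\delta<1$ put*

$$n=\Big\lceil \frac2v\log\frac8v\Big\rceil,\qquad L=\Big\lceil 8\log\frac1\delta\Big\rceil .$$

*The algorithm of Section 3 returns the homology of $\mathcal M$ with probability at least $1-\delta$. If*

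$$D-d\ \ge\ \frac1{200}\log\frac1v=\frac1{200}\Big(\log\frac1a+d\log\frac1\tau+\log\frac{51^d}{\omega_d}\Big), \tag{3}$$

*it uses $nL$ samples. In every codimension it uses at most $C(d,a,b,\tau)L$ samples. For fixed $d,a,b,\tau,\delta$ it performs $O(D)$ arithmetic operations.*

We compare this with the original.

1. NSW assume (2) with a constant below $(\sqrt9-\sqrt8)/9=0.01906\ldots$ in place of $1/50$, so our hypothesis is weaker. Our sample bound never involves $D$. Their Theorem 2.1 therefore follows, whatever the constants $A$ and $K$ in its codimension condition.

2. Their proof passes through their Lemma 5.5, which assumes
$$D-d\ge\frac1{196}\log\frac{4}{a\cos^d(\theta)\,\omega_d\,r_0^d}$$
for a radius $r_0<\tau/51$. This implies (3), so Section 4 covers every case they prove. Up to logarithms, their sample size is at least of order $v^{-2}$ and ours is of order $v^{-1}$.

3. Their cleaning rule can fail without a codimension hypothesis. Take $\mathcal M=\{0,2\tau\}\subset\mathbb R$ with weights $1-a$ and $a$, and fix $\sigma$ and a radius. For small $a$, the ball about the midpoint $\tau$ has more mass than the ball about $2\tau$. No threshold on this mass keeps $2\tau$ and discards the midpoint.

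4. When (3) fails, our algorithm uses a finite table that depends only on $D,d,a,b,\tau$. The table and the constant $C$ come from a compactness argument, and we give no explicit bound for them.

## 3 The Algorithmic Framework

For a finite set $S\subset\mathbb R^D$, the Vietoris–Rips complex $K_t(S)$ has as simplices the subsets of diameter at most $t$. The algorithm is as follows.

1. Draw a batch $S$ of $n$ points.
2. If (3) holds, keep all of them. Otherwise apply the filter of Section 5.4.
3. For $0\le j\le d$, record the isomorphism type of the image of $H_j(K_{8r}(S))\to H_j(K_{35r}(S))$.
4. Run Steps 1–3 independently $L$ times and return the most frequent record.

### 3.1 Remarks and Sources

The distances within a batch cost $O(n^2D)$ operations. The rest of Step 3 is integer linear algebra whose size does not depend on $D$. It produces the homology groups, as the theorem requires. Unlike the construction of NSW, it does not produce a single complex homotopy equivalent to $\mathcal M$.

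The use of a nested pair of Rips complexes is due to Chazal and Oudot [7]. Majority voting is the standard way to boost confidence. Subsamples and blocks have been used against outliers in persistent homology in [5, 6, 18], and [2] observes that Gaussian outliers should do little harm at moderate sample sizes. The point here is that the hypotheses under which NSW work already guarantee a suitable batch size.

## 4 Analysis of a Single Batch

Call a finite set $S$ *good* if every point of $\mathcal M$ is at distance less than $4r$ from $S$, and every point of $S$ is at distance less than $15r$ from $\mathcal M$.

### 4.1 The Homology of a Good Set

The map $F$ below is the one used by Adams and Mirth [1] for metric thickenings. The map $G$ is the classical partition of unity map.

**Lemma 4.1** *If $S$ is good, the inclusion $i:K_{8r}(S)\to K_{35r}(S)$ induces a map on homology whose image is isomorphic to $H_*(\mathcal M)$.*

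PROOF: A point $w\in K_t(S)$ is a formal convex combination of the vertices of a simplex. Let $\bar w\in\mathbb R^D$ be the actual combination. It is within $t$ of each of these vertices, so its distance to $\mathcal M$ is less than $t+15r$. Since $35r+15r=\tau$, we can define
$$F:K_{35r}(S)\to\mathcal M,\qquad F(w)=\pi(\bar w).$$
For $x\in\mathcal M$, let $G(x)$ be the formal convex combination that gives $s\in S$ a weight proportional to $(4r-|x-s|)_+$. This defines a continuous map $G:\mathcal M\to K_{8r}(S)$.

The point $\overline{G(x)}$ is within $4r$ of $x$. Applying $\pi$ to the segment between them gives $FiG\simeq \mathrm{id}_{\mathcal M}$.

Now let $w\in K_{8r}(S)$. If $s$ has positive weight in $w$ and $s'$ has positive weight in $G(F(w))$, then
$$|s-s'|\le|s-\bar w|+|\bar w-\pi(\bar w)|+|\pi(\bar w)-s'|<8r+23r+4r=35r.$$
So $w$ and $G(F(w))$ lie in a common simplex of $K_{35r}(S)$, and the segment between them gives $iGFi\simeq i$.

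By the first homotopy $(iG)_*$ is injective. By the second it has the same image as $i_*$. □

### 4.2 Lower Bounding the Mass of a Ball

As in [14], we project to a tangent space. Brouwer's theorem identifies a disc in the image.

**Lemma 4.2** *For every $x\in\mathcal M$ we have $\mathbb P[\,|Z-x|\le r\,]\ge v$.*

PROOF: This is clear if $d=0$. Otherwise, the acceleration of a unit speed geodesic is normal to $\mathcal M$, so by (1) its length is at most $1/\tau$. Hence
$$|\exp_x w-x-w|\le |w|^2/2\tau\qquad (w\in T_x). \tag{4}$$
For $|w|\le r$ the right side is at most $r/100$. Let $\Pi$ be the orthogonal projection onto $T_x$, and let $w_0\in T_x$ have $|w_0|\le 0.99r$. The map
$$w\mapsto w_0+w-\Pi(\exp_xw-x)$$
sends the closed $r$-disc of $T_x$ to itself, so it has a fixed point $w$. Thus $w_0=\Pi(x'-x)$, where $x'=\exp_x w\in\mathcal M$ and $|x'-x|\le r$. Projection does not increase volume, so the probability is at least $a\,\omega_d(0.99r)^d\ge v$. □

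### 4.3 A Covering Lemma

This is the usual coupon collector argument.

**Lemma 4.3** *With probability at least $7/8$, every point of $\mathcal M$ is at distance less than $4r$ from a batch point that is itself within $r$ of $\mathcal M$.*

PROOF: Choose a maximal subset of $\mathcal M$ with pairwise distances greater than $2r$, and call it the net. Every point of $\mathcal M$ is within $2r$ of the net. The closed $r$-balls about net points are disjoint, so by Lemma 4.2 there are at most $1/v$ of them.

By Markov's inequality and (2), $\mathbb P[\,|Y|\ge r\mid Z\,]\le k\sigma^2/r^2\le1/8$. So for each net point $z$, a sample has both $|Z-z|\le r$ and $|Y|<r$ with probability at least $v/2$. The probability that some net point receives no such sample is at most $v^{-1}e^{-nv/2}\le1/8$. □

### 4.4 Putting the Pieces Together

PROOF OF THEOREM 2.1 UNDER (3): We have $\mathbb E\,e^{|Y|^2/4\sigma^2}=2^{k/2}$, and $(15r)^2/4\sigma^2\ge450k$ by (2). Markov's inequality gives
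$$\mathbb P[\,|Y|\ge15r\,]\le e^{-449k}.$$
By (3), $n\le16/v^2\le16e^{400k}$. So the probability that some point of a batch has $|Y|\ge15r$ is at most $16e^{-49}<1/8$.

Together with Lemma 4.3, this shows that a batch is good with probability at least $3/4$. By Lemma 4.1 a good batch gives the correct record. By Hoeffding's inequality, more than half of the $L$ records are correct except with probability at most $e^{-L/8}\le\delta$. □

This completes the proof in the range analyzed by NSW.

## 5 Analysis of Low Codimension

When (3) fails, the noise from a heavy part of $\mathcal M$ can outweigh a light part, as in Remark 3. We show that $\mu$ still determines $\mathcal M$, and then obtain a filter by compactness.

Limits of smooth manifolds need not be smooth, so we enlarge the class. A *model* consists of:

- a compact $C^{1,1}$ submanifold $\mathcal M$ of dimension $d$, without boundary and possibly empty, that satisfies (1);
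- a measurable function $P$ on $\mathcal M$ with $a\le P\le b$, of any total mass;
- a number $\sigma\ge0$.

Its law $\mu$ is the finite measure defined as in Section 2.1. Inequality (1) still implies that $\pi(x+\xi)=x$ for $\xi\in N_x$ with $|\xi|<\tau$, and that $\pi$ is Lipschitz on each smaller tube.

### 5.1 Two Lemmas on Lipschitz Maps

We use the area formula and three other standard facts about locally Lipschitz maps (see [10]).

- Two such maps have the same derivative almost everywhere on the set where they agree.
- The set where a map $\Phi:\mathbb R^m\to\mathbb R^m$ has nonzero Jacobian is a countable union of Borel sets on which $\Phi$ is bi-Lipschitz.
- If two maps $\mathbb R^m\to\mathbb R^m$ agree outside a compact set, the difference of their Jacobian determinants has integral zero (Stokes' theorem).

**Lemma 5.1** *On a Lipschitz $m$-manifold, let $\Phi$ and $h$ be locally Lipschitz, with values in $\mathbb R^m$ and $\mathbb R$. Suppose that $dh=q\cdot d\Phi$ almost everywhere. After a null set is removed from $\{\det d\Phi\ne0\}$, any two of its points with the same $(\Phi,h)$ have the same $q$.*

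PROOF: On the $i$th bi-Lipschitz piece write $h=h_i\circ\Phi$, with $h_i$ Lipschitz on $\mathbb R^m$. Then $q=\nabla h_i\circ\Phi$ almost everywhere on that piece. For each pair $i,j$ we have $\nabla h_i=\nabla h_j$ almost everywhere on $\{h_i=h_j\}$. Remove the countably many exceptional sets and their preimages in the pieces. □

The next lemma is a variant of Fu's uniqueness theorem for Lagrangian and Legendrian cycles ([11]; see also [16]). We prove it directly.

**Lemma 5.2** *Let $\psi_1,\psi_2:\mathbb R^m\to\mathbb R$ have compact support and Lipschitz gradients. If both Hessian determinants vanish almost everywhere on $U=\{\psi_1\ne\psi_2\}$, then $U$ is empty.*

PROOF: Use coordinates $(z,t)\in\mathbb R^{m-1}\times\mathbb R$. For either function $\psi$ put
$$(p,\eta)=\nabla\psi,\qquad h=\psi-z\cdot p,\qquad \kappa=h-t\eta .$$
Then
$$dh=-z\cdot dp+\eta\,dt,\qquad d\kappa=-z\cdot dp-t\,d\eta .$$
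Let $\Delta$ be the Jacobian determinant of $(p,t)$. It is the Hessian determinant of $\psi$ in the variables $z$. We claim that $\Delta_1=\Delta_2=0$ almost everywhere on $U$.

For a smooth function $g$ on $\mathbb R^{m+1}$ put
$$\Gamma=\int_0^t g(p,s,\kappa+s\eta)\,ds .$$
Then $d\Gamma$ is $g(p,t,h)\,dt$ plus a combination of the $dp_j$ and $d\eta$. So the Jacobian determinant of $(p,\Gamma)$ is $g(p,t,h)\Delta$ plus a multiple of the Hessian determinant of $\psi$. The two maps $(p_i,\Gamma_i)$ agree outside a compact set. They also agree almost everywhere outside $U$, and hence so do their Jacobians. Stokes' theorem now gives
$$\int_U g(p_1,t,h_1)\,\Delta_1=\int_U g(p_2,t,h_2)\,\Delta_2 .$$

Take two disjoint copies of $U$, one for each function, and give them the signed densities $\Delta_1$ and $-\Delta_2$. We have shown that $(p,t,h)$ pushes this signed measure forward to zero.

By Lemma 5.1, off a null set in $\{\Delta\neq0\}$ the value of $(p,t,h)$ determines $z$. It therefore determines the point $(z,t)$ and the value $\psi=h+z\cdot p$. It also determines the copy, because $\psi_1\ne\psi_2$ on $U$. An injective map cannot push a nonzero measure forward to zero, so the claim follows.

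If $m=1$ then $\Delta=1$, so the open set $U$ is empty. If $m>1$, Fubini's theorem and induction give $\psi_1=\psi_2$ on almost every hyperplane $t=\text{const}$, and hence everywhere. □

### 5.2 The Law Determines the Manifold

We look far from the origin, where one Gaussian term dominates the others. This is in the spirit of Teicher's argument for finite mixtures [17].

**Proposition 5.1** *Two models with the same law have the same manifold.*

PROOF: Call the manifolds $\mathcal M_1,\mathcal M_2$ and the densities $P_1,P_2$, extended by zero off their manifolds. If $\mu=0$, both manifolds are empty. Otherwise $\mu$ determines $\sigma$, because
$$t^{-2}\log\mu\{|y|>t\}\to-1/(2\sigma^2)\qquad\text{as }t\to\infty.$$
If $\sigma=0$, both manifolds equal the support of $\mu$. So we may rescale to have $\sigma=1$.

The two tangent spaces agree at almost every point of $\mathcal M_1\cap\mathcal M_2$. Let $\Omega$ be the normal bundle of $\mathcal M_1$ together with that of $\mathcal M_2\setminus\mathcal M_1$. It is a Lipschitz $D$-manifold, with points $(x,\xi)$ and measure $dx\,d\xi$. On $\Omega$ put
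$$f=P_1(x)-P_2(x),\qquad h=x\cdot\xi,\qquad \Phi_s=\xi+sx .$$
The Jacobian of $\Phi_s$ is $J_s=|\det(sI-A_\xi)|$. Here $A_\xi$ is the shape operator, which exists for almost every $x$, is linear in $\xi$, and has norm $O(|\xi|)$.

*Part 1: $J_0=0$ almost everywhere on $W=\{f\ne0\}$.*

Let $s>0$. Equality of the laws, dilated by $s$, says that $\Phi_s$ pushes $f\,e^{-|\xi|^2/2s^2}\,dx\,d\xi$ forward to zero. Apply the area formula and the identity $|\Phi_s|^2-|\xi|^2=2sh+s^2|x|^2$. For almost every $w\in\mathbb R^D$ we get
$$\sum_{W\cap\,\Phi_s^{-1}(w)}\frac{f\,e^{|x|^2/2}}{J_s}\;e^{h/s}=0. \tag{5}$$

Since $\xi\cdot dx=0$, we have $dh=x\cdot d\Phi_0$. By Lemma 5.1, the map $(\xi,h)$ is injective on $\{J_0>0\}$ minus a null set. Write $W_R=W\cap\{|\xi|\le R\}$. Up to a null set, $W_2\cap\{J_0>0\}$ is then a disjoint union of compact sets $C_1,C_2,\dots$ such that

- on each $C_i$ the map $\Phi_0$ is bi-Lipschitz, and $|f|$ and $J_0$ are bounded away from zero;
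- the images of the $C_i$ under $(\xi,h)$ are disjoint.

Suppose the assertion of Part 1 is false. Since $J_0$ is homogeneous in $\xi$, we may take $C_1\subset W_1$ of positive measure. Choose $l$ so that $C=C_1\cup\dots\cup C_l$ satisfies
$$\int_{W_2\setminus C}J_0<\int_{C_1}J_0 .$$

For small $s$ the same inequality holds for $J_s$, and $\Phi_s$ is injective on each of $C_1,\dots,C_l$. So $\Phi_s(C_1)$ has greater volume than $\Phi_s(W_2\setminus C)$. It also misses $\Phi_s(W\setminus W_2)$, because $x$ is bounded. Hence (5) holds at some $w$ whose fiber in $W$ is nonempty and contained in $C$.

This fiber has at most one point in each $C_i$. The values of $\xi$ at its points differ by $O(s)$. The compact sets $(\xi,h)(C_i)$, $i\le l$, are disjoint, so for small $s$ the values of $h$ differ by at least a constant $\gamma>0$. The coefficients of $e^{h/s}$ in (5) are bounded above and away from zero in absolute value, uniformly for small $s$. Thus every other term is $O(e^{-\gamma/s})$ times the term with the largest $h$. There are at most $l$ terms, so for small $s$ the sum is not zero. This is a contradiction.

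*Part 2: $\mathcal M_1=\mathcal M_2$.*

Put $\psi_i(y)=(r^2-\operatorname{dist}(y,\mathcal M_i)^2)_+^2$. On the open $r$-tube about $\mathcal M_1$ use the bi-Lipschitz normal coordinates $y=x+\xi$. There
$$\nabla\psi_1=-4(r^2-|\xi|^2)\,\xi,$$
and elsewhere $\nabla\psi_1=0$. So $\nabla\psi_1$ is Lipschitz. For almost every $y$, one of the following holds.

- The point $y$ is outside the tube, and the Hessian of $\psi_1$ vanishes.
- We have $x\notin\mathcal M_2$. Then $f\ge a$, so $J_0=0$ by Part 1. Since $\nabla\psi_1$ is a smooth function of $\xi=\Phi_0$, the Hessian of $\psi_1$ is singular.
- We have $x\in\mathcal M_2$, and $\xi$ is normal to both manifolds. Then both distances equal $|\xi|$, so $\psi_1(y)=\psi_2(y)$.

The same holds with the indices exchanged. Lemma 5.2 gives $\psi_1=\psi_2$, and $\mathcal M_i=\{\psi_i=r^4\}$. □

### 5.3 A Separation Lemma

Fix $D,d,a,b,\tau$. Call a distribution as in Theorem 2.1 *near* if $\operatorname{dist}(0,\mathcal M)\le r$, and *far* if $\operatorname{dist}(0,\mathcal M)\ge15r$. Enumerate $\mathbb Q^D$ as $c_1,c_2,\dots$ and put $g_j(y)=(1-|y-c_j|^2)_+$.

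**Lemma 5.3** *There is an integer $Q\geq 1$ such that every near $\mu$ and every far $\mu'$ satisfy*
$$\max_{j\le Q}\Big|\int g_j\,d\mu-\int g_j\,d\mu'\Big|>\frac4Q .$$

PROOF: We first recall the standard compactness argument (compare [8]). Let $x,x'\in\mathcal M$ be at distance $\rho>0$, and let $u\in N_x$ and $w\in T_{x'}$ be unit vectors. Apply (1) to $x'$ and to $\exp_{x'}(\rho w)$, and use (4). This gives $|u\cdot w|\le3\rho/\tau$. Together with (1) at $x'$, it shows that the part of $\mathcal M$ within $4r$ of $x$ is a graph over $T_x$ of slope less than $1$. By the proof of Lemma 4.2, the domain of this graph contains the disc of radius $3r$, and its second derivatives are bounded in terms of $\tau$. The net of Lemma 4.3 therefore covers $\mathcal M$ by at most $1/v$ such graphs, with every point within $2r$ of a center.

Given a sequence of distributions, pass to a subsequence along which the number of centers is constant, each center converges or goes to infinity, and $\sigma$ converges. By the Arzelà–Ascoli theorem we may assume that the graphs with convergent centers converge in $C^1$. Their limits form a compact $C^{1,1}$ manifold satisfying (1), possibly empty. We may also assume that the densities converge weak-$*$ in these charts. The limit is a model.

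The distance from $0$ to the manifold converges to its value in this model, which is $\infty$ for the empty manifold. Each $\int g_j\,d\mu$ also converges to its value in the model, because $\mathbb E[g_j(X)\mid Z=x]$ converges uniformly in the convergent charts and tends to zero uniformly in the others.

Suppose now that the lemma fails for every $Q$. Taking limits of the offending pairs gives two models, at distances at most $r$ and at least $15r$ from $0$, whose laws give the same integral to every $g_j$. These laws have the same convolution with $(1-|y|^2)_+$. The Fourier transform of this function is analytic and hence nonzero almost everywhere, so the laws are equal. This contradicts Proposition 5.1. □

### 5.4 The Filter and the End of the Proof

Put $\mathbf g=(g_1,\dots,g_Q)$ and use the maximum norm on $\mathbb R^Q$. Let $\mathcal T$ be the set of points of the grid $Q^{-1}\mathbb Z^Q$ that are within $1/Q$ of $\int\mathbf g\,d\mu$ for some near $\mu$. This is a finite table depending only on $D,d,a,b,\tau$.

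The filter in Step 2 draws $\ell=2nQ^3$ fresh samples $X_1,\dots,X_\ell$. It keeps a batch point $y$ exactly when
$$\frac1\ell\sum_{i=1}^{\ell}\mathbf g(X_i-y)\quad\text{is within } 2/Q\text{ of }\mathcal T .$$

PROOF OF THEOREM 2.1 WHEN (3) FAILS: Condition on the batch. The filter computes at most $nQ$ averages of variables with values in $[0,1]$. By Chebyshev's inequality, all of them are within $1/Q$ of their means except with probability at most $nQ\cdot Q^2/(4\ell)=1/8$. Suppose they are.

The law of $X-y$ satisfies the hypotheses of the theorem, with manifold $\mathcal M-y$. If $\operatorname{dist}(y,\mathcal M)\le r$, this law is near, so $y$ is kept. If $\operatorname{dist}(y,\mathcal M)\ge15r$, it is far. By Lemma 5.3 the average is then at distance more than $4/Q-1/Q-1/Q$ from $\mathcal T$, so $y$ is discarded.

By Lemma 4.3, the filtered batch is therefore good with probability at least $3/4$. Lemma 4.1 and the vote finish the argument as in Section 4.4, using $(n+\ell)L$ samples.

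For fixed $d,a,b,\tau$, only finitely many values of $D$ violate (3). Taking the maximum over them bounds the sample size and the running time in these cases independently of $D$. □

## 6 Conclusions

In high codimension, the theorem of Niyogi, Smale and Weinberger comes down to a comparison of two sample sizes. About $v^{-1}\log v^{-1}$ points cover the manifold, while the first outlier typically appears only after a number of points exponential in $D-d$. Batches of the first size can be used as they are drawn. In low codimension the same vote succeeds after filtering, because the noisy distribution determines the manifold. We leave open the problem of an explicit sample bound in that range.
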